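\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\spec}{spec}

\begin{document}

\begin{frontmatter}
\title{How much stable behavior survives white noise: The worst-case radius of the Hankel-based Youla--Ku\v{c}era parameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With exact data, a Hankel matrix can replace the plant model in the Youla--Ku\v{c}era parameterization, and every stable parameter then gives a stable loop. We determine how much of this guarantee is left under measurement noise. The setting is a stable single-input, single-output plant of order at most $n$, a white probing signal, white output noise, the minimum-norm Hankel model of depth $L\ge n$, and a record whose length tends to infinity. For a fixed bound $\kappa$ on the peak signal-to-noise ratio, we prove that the worst-case $H_\infty$ error of the model is
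\[
n^{\beta},\qquad \beta=\frac{\arctan\kappa}{\pi},
\]
up to factors that depend only on $\kappa$. This holds at every depth $L\ge n$. The ball of parameters that is stabilizing for all such plants therefore has radius of exact order $n^{-\beta}$. In the examples that attain the bound, the Hankel model is strictly stable, yet a constant parameter of size $O(n^{-\beta})$ destabilizes the loop.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A learning algorithm can search over controllers safely if every point of its search space is stabilizing. Lawrence et al.~\cite{source} obtain such a space from data. They place a Hankel matrix inside the Youla--Ku\v{c}era (YK) parameterization and let a reinforcement learning agent adjust the stable parameter $Q$ without constraints. Two results support the design. With exact data and a depth of at least the plant order, the controller coincides with the YK controller. With output noise, the spectral radius of the Hankel dynamics is at most $1+o(1)$ in probability as the record grows.

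The second result concerns the poles of the internal model. Stability of the loop also depends on the gain of the model error, and noise leaves a bias that more data does not remove. Some restriction on $Q$ is therefore to be expected. One might hope that a restriction depending only on the plant gain and the noise level is enough. After all, the zero model already tolerates every $Q$ with $\norm{Q}_\infty\norm{P}_\infty<1$. We show that the Hankel model admits no such guarantee, and we find the guarantee that it does admit.

\subsection{Contributions}

We consider stable, strictly proper, single-input, single-output (SISO) plants of order at most $n$. They are probed by white noise and measured in white noise, with peak signal-to-noise ratio at most $\kappa$. We study the minimum-norm Hankel model of depth $L\ge n$ in the limit of infinite data. Put $\beta=\arctan(\kappa)/\pi$. Constants depend only on $\kappa$.

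For every $n$ and $L$, we construct a plant whose model has a static gain error of at least $cn^\beta$. Almost surely, for all long records, the model passes the spectral radius test of \cite{source} strictly, while a constant $Q$ of size $O(n^{-\beta})$ makes the loop unstable. We also prove the matching bound $Cn^\beta$ on the $H_\infty$ error for every plant in the class. Thus depth improves the worst case by at most a constant factor, and the exponent \emph{increases} towards $1/2$ as the noise decreases. A separate second-order example shows that the worst-case error, relative to the plant gain, is unbounded as the noise tends to zero.

\subsection{Related work}

The closest work is \cite{source}, which combines Willems' lemma \cite{willems} with the YK parameterization \cite{anderson}. A sequel \cite{deep} studies how depth improves the accuracy of noisy Hankel rollouts. Neither bounds the $H_\infty$ error. Recent lower bounds for data-driven control \cite{he,lee} concern the statistical cost of a finite record. The obstruction here is a bias, and it persists with infinite data.

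The minimum-norm Hankel model is a least-squares autoregressive model with exogenous input. Its stability under white probing and its moment-matching property are classical \cite{whittle,mullis,soderstrom}. We rederive them because we need the underlying identities. For a fixed plant, such models converge as the depth grows \cite{ljung}. We know of no earlier determination of their worst-case $H_\infty$ bias over plants of given order and gain.

The mechanism is related to Steklov's problem on the size of orthogonal polynomials \cite{rakhmanov,adt}. For scalar weights between $1$ and a large constant $T$, Denisov \cite{denisov} constructs orthogonal polynomials of degree $L$ and size of order $L^{1/2-CT^{-1/4}}$. He also presents Nazarov's upper bound of order $L^{1/2-c/T}$. See \cite{aad} for further $L^p$ estimates. From \cite{adt,denisov} we take the idea of a polynomial with large blocks at both ends of its coefficient range. Those results do not imply ours. Our weight is a $2\times2$ spectrum constrained by causality, our quantity is a quotient of polynomials, and we measure growth by the plant order, uniformly in the degree. Our upper bound uses an analytic multiplier with values in a sector, an idea that goes back to Helson and Szeg\H{o} \cite{helson}. Our construction uses scalar Wiener--Hopf factorization and Laguerre models \cite{wahlberg}.

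\subsection{Notation}

Transfer functions are written in the delay $q=z^{-1}$. A rational function is \emph{stable} if it has no pole in $|q|\le1$, and its value at $q=1$ is its static gain. On the circle we put $q=e^{i\theta}$ with $|\theta|\le\pi$. Integrals without a differential are taken against $d\theta/2\pi$, and $\ip FG=\int F\bar G$. For a function $F$ on the circle, $F'=dF/d\theta$, the coefficient of $q^j$ is $F[j]$, and $\spec F=\{j:F[j]\ne0\}$. The projection $\Pi_J$ keeps the coefficients with $j\in J$. Pairs of functions carry the norm of $L^2\oplus L^2$.

Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\kappa$ and on fixed cutoff functions.

For $\chi\in C_c^\infty(\mathbb R)$, write $\chi(x)=\int_{\mathbb R}\hat\chi(\xi)e^{i\xi x}d\xi$. The operator $S_\chi$ multiplies $F[j]$ by $\chi(j/L)$, so that
\begin{equation}\label{eq:S}
(S_\chi F)(q)=\int_{\mathbb R}\hat\chi(\xi)\,F(qe^{i\xi/L})\,d\xi .
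\end{equation}
Finally, $\rho_\delta=|1+\delta-q|$ for $\delta>0$. This function is $1$-Lipschitz in $\theta$, and $\max\{\delta,2|\theta|/\pi\}\le\rho_\delta\le\delta+|\theta|$. If $\delta\ge1/L$, a rotation by $\xi/L$ changes it by a factor of at most $1+|\xi|$.

\section{Background}

Let $\mathcal P(n,\kappa)$ be the set of real, stable, rational functions $P$ of degree at most $n$ with $P(0)=0$ and $\norm P_\infty\le\kappa$.

\begin{assumption}\label{as:plant}
The recorded output is $y=Pu+\omega$, where $P\in\mathcal P(n,\kappa)$.
\end{assumption}

\begin{assumption}\label{as:noise}
The inputs $u_t$ are i.i.d.\ and bounded, with mean zero and variance one. The noises $\omega_t$ are i.i.d.\ standard normal and independent of $u$.
\end{assumption}

Unit variances are a choice of units. If the standard deviations are $\sigma_u$ and $\sigma$, then $\kappa$ is a bound on the peak signal-to-noise ratio $\norm P_\infty\sigma_u/\sigma$.

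\subsection{The Hankel model in the loop}

From a record of length $N$, form the Hankel matrices $H_L(u)$ and $H_L(y)$ with $L$ rows each. Stack them into $H$, and let $H'$ be the same matrix advanced by one time step. Given an internal trajectory $(\bar u,\bar y)$ of length $L$, the model takes its next output to be the last entry of
\[
H'H^+\begin{bmatrix}\bar u\\ \bar y\end{bmatrix},
\]
where $H^+$ is the pseudoinverse. This is the minimum-norm convention of \cite[Section~3.1]{source}, where the spectral radius of $H^+H'$ serves as a stability test.

The last row of $H'H^+$ is the least-squares regression of $y_t$ on the preceding $L$ inputs and outputs. So the model is a recursion $A^{(N)}\bar y=B^{(N)}u$. Its polynomials have degree at most $L$, with $A^{(N)}(0)=1$ and $B^{(N)}(0)=0$. Put $\hat P_{L,N}=B^{(N)}/A^{(N)}$.

The controller of \cite[Algorithm~2]{source} is $u=Q(y^{\rm ref}-y+\bar y)$. For a stable rational $Q$, the characteristic polynomial of the loop, in the variable $q$, is
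\begin{equation}\label{eq:char}
d_P\,d_Q\,A^{(N)}\bigl(1+Q(P-\hat P_{L,N})\bigr),
\end{equation}
where $d_P$ and $d_Q$ are the denominators of $P$ and $Q$. The loop is internally stable exactly when \eqref{eq:char} has no zero in $|q|\le1$.

\subsection{The limit of infinite data}

By the ergodic theorem, the sample covariances converge almost surely. The limiting least-squares cost is $\norm A_2^2+\norm{PA-B}_2^2$, a positive definite form in $(A,B)$. Hence $(A^{(N)},B^{(N)})$ converges almost surely to its minimizer $(A,B)$ under the constraints above. Clearly $B=\Pi_{\le L}(PA)$. Put
\[
\hat P_L=\frac BA,\qquad R=\Pi_{>L}(PA),\qquad\text{so that}\qquad P-\hat P_L=\frac RA .
\]
Call a pair $(A^\circ,R^\circ)$ \emph{admissible} if $\spec(A^\circ-1)\subset[1,L]$ and $\spec R^\circ\subset(L,\infty)$. The pair $(A,R)$ is admissible and solves the normal equations
\begin{equation}\label{eq:normal}
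T_P(A,R):=\bigl(\Pi_{[1,L]}(A+\bar PR),\ \Pi_{>L}(R-PA)\bigr)=0 .
\end{equation}
We may therefore define $D$, $V$ and $s$ by
\[
A+\bar PR=\bar D+V,\quad \spec D\subset[0,\infty),\quad \spec V\subset(L,\infty),\quad s=\norm{(A,R)}.
\]

\begin{lemma}\label{lem:basic}
Let $P\in\mathcal P(n,\kappa)$, with any $n,L\ge1$.
\begin{enumerate}
\item[(a)] Every admissible pair satisfies $\norm{(A,R)-(A^\circ,R^\circ)}\le\norm{T_P(A^\circ,R^\circ)}$. In particular, $\norm{(A-1,R)}\le\norm{\Pi_{>L}P}_2$ and $1\le s^2\le1+\kappa^2$.
\item[(b)] The polynomial $A$ has no zero in $|q|\le1$, and on the circle
\begin{align}
2\re(AD)&=s^2+|A|^2+|R|^2,\label{eq:id1}\\
\frac{s^2+|B|^2}{|A|^2}&=1+|P|^2-2\re\frac VA.\label{eq:id2}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
If $v$ is the difference of two admissible pairs, the terms containing $P$ cancel in $\re\ip{T_Pv}v$, leaving $\norm v^2$. This gives the first claim of (a). The others follow by taking $(A^\circ,R^\circ)=(1,0)$.

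For (b), multiply $A+\bar PR=\bar D+V$ by $\bar A$ and use $PA=B+R$:
\[
|A|^2+|R|^2+\bar BR=\overline{AD}+V\bar A .
\]
Both $\bar BR$ and $V\bar A$ have spectrum in $[1,\infty)$. So $\overline{AD}=\Pi_{\le0}(|A|^2+|R|^2)$, which gives \eqref{eq:id1}. The function $AD$ is analytic on the closed disc. By \eqref{eq:id1} its real part is positive there, so $A$ has no zero there. Finally,
\[
2\re(\overline{PA}R)=2\re(AD)+2\re(V\bar A)-2|A|^2.
\]
Substituting this and \eqref{eq:id1} into $|B|^2=|PA-R|^2$ gives \eqref{eq:id2}.
\end{proof}

\section{On the gain of noisy Hankel models}

\subsection{The worst-case error and the stabilizing radius}

Fix $\kappa>0$ and put
\[
\beta=\frac{\arctan\kappa}\pi\in\bigl(0,\tfrac12\bigr),\qquad \alpha=\tfrac12-\beta .
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:plant} and~\ref{as:noise}, there are $c,C>0$, depending only on $\kappa$, such that the following holds for all $n,L\ge1$, with $m=\min\{n,L\}$.
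\begin{enumerate}
\item[(a)] Every $P\in\mathcal P(n,\kappa)$ satisfies $\norm{P-\hat P_L}_\infty\le Cm^\beta$.
\item[(b)] Some $P\in\mathcal P(n,\kappa)$ satisfies $|P(1)-\hat P_L(1)|\ge cm^\beta$.
\end{enumerate}
If $n_0(\kappa)\le n\le L$, the plant in (b) can be chosen with all its poles at $z=1-n/(200L)$.
\end{theorem}

\begin{remark}
For $L=n$ these poles are at $z=0.995$, whatever the order. So the growth occurs even with a fixed bound on the spectral radius of the plant.
\end{remark}

We prove (a) in this section and (b) in Section~\ref{sec:lower}. First we state what they mean for the loop.

\begin{corollary}[Stabilizing radius]\label{cor:loop}
Under Assumptions~\ref{as:plant} and~\ref{as:noise}, there are $c,C>0$, depending only on $\kappa$, such that for all $L\ge n\ge1$:
\begin{enumerate}
\item[(a)] For each $P\in\mathcal P(n,\kappa)$, almost surely for all large $N$, the spectral radius of $H^+H'$ is less than $1$, and every stable rational $Q$ with $\norm Q_\infty\le cn^{-\beta}$ gives an internally stable loop.
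\item[(b)] There are $P\in\mathcal P(n,\kappa)$ and a real constant $Q$ with $|Q|\le Cn^{-\beta}$ such that, almost surely for all large $N$, the loop has a real eigenvalue greater than $1$.
\end{enumerate}
\end{corollary}

\begin{proof}
The matrices $H^+H'$ and $H'H^+$ have the same nonzero eigenvalues. The regression of $u_t$ on past data tends to zero. So $H'H^+$ tends to a block triangular matrix whose diagonal blocks are a nilpotent shift and the companion matrix of $A$. By Lemma~\ref{lem:basic}(b), this limit has spectral radius less than $1$. For the same reason, $A^{(N)}$ eventually has no zero in the closed disc, and $\hat P_{L,N}\to\hat P_L$ uniformly there. Part (a) now follows from \eqref{eq:char} and Theorem~\ref{thm:main}(a).

For (b), take the plant of Theorem~\ref{thm:main}(b) and $Q=-2/(P(1)-\hat P_L(1))$. The function $1+Q(P-\hat P_{L,N})$ equals $1$ at $q=0$ and tends to $-1$ at $q=1$. For large $N$ it therefore has a zero in $(0,1)$.
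\end{proof}

\subsection{From polynomials to their quotient}

\begin{lemma}\label{lem:quot}
If $\norm A_\infty\le\Gamma$ and $\norm B_\infty\le\Gamma$, then $\norm{B/A}_\infty\le C\Gamma$.
\end{lemma}

\begin{proof}
Note that $\Gamma\ge A(0)=1$. Fix $\theta_0$, and let $a$ and $b$ be the values of $|A|$ and $|B|$ there. We may assume $b\ge a$. Integrate \eqref{eq:id2} against the Fej\'er kernel of degree $L$ centered at $\theta_0$. Since $\spec(V/A)\subset(L,\infty)$, the right side gives at most $1+\kappa^2$.

On the arc $|\theta-\theta_0|\le a/(2L\Gamma)$ the kernel is at least $cL$. Bernstein's inequality gives $|A|\le3a/2$ and $|B|\ge b/2$ on this arc. Hence
\[
1+\kappa^2\ge cL\cdot\frac a{L\Gamma}\cdot\frac{1+b^2}{a^2}\ge\frac c\Gamma\cdot\frac ba. \qedhere
\]
\end{proof}

\subsection{Proof of the upper bound}

The exponent enters through the next estimate. The matrix $\left[\begin{smallmatrix}1&\bar P\\-P&1\end{smallmatrix}\right]$ in \eqref{eq:normal} has numerical range in a sector of half-angle $\pi\beta$. This leaves room for an analytic weight whose argument is at most $\pi/2-\pi\beta=\pi\alpha$. Write $I_\delta=\{|\theta|\le\min(\delta,\pi)\}$.

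\begin{lemma}\label{lem:energy}
Let $f=\Pi_{>L}P$. There is $M_0=M_0(\kappa)\ge1$ such that, for all $\delta\ge M_0/L$,
\[
\delta^{-2\alpha}\int_{I_\delta}\bigl(|A-1|^2+|R|^2\bigr)\le C\int\rho_\delta^{-2\alpha}\,|f|\,|R| .
\]
\end{lemma}

The proof is in \ref{app:energy}. It does not use that the coefficients are real.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We first bound $f$. The function $P$ takes each value at most $n$ times, so the area formula gives
\[
\sum_j j\,|P[j]|^2=\frac1\pi\iint_{|q|<1}\Bigl|\frac{dP}{dq}\Bigr|^2\,d\mathrm{Area}\le n\kappa^2 .
\]
Put $\eta=m/L$. Let $F$ be $P$ minus its Fej\'er mean of degree $L$. Then $\norm F_\infty\le2\kappa$ and
\[
\norm F_2^2\le\sum_j\min\{1,j/L\}\,|P[j]|^2\le\kappa^2\eta .
\]
Thus $\norm F_p\le C\eta^{1/p}$ for $p=2/\beta$. Since $f=\Pi_{>L}F$, the M.~Riesz projection theorem gives $\norm f_p\le C\eta^{\beta/2}$. Also $\norm f_2\le C\eta^{1/2}$. By H\"older's inequality, for all $t>0$,
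\begin{equation}\label{eq:f}
t^{-\alpha}\norm f_{L^2(I_t)}\le C\eta^\beta\min\bigl\{(t/\eta)^{\beta/2},\ (t/\eta)^{-\alpha}\bigr\}.
\end{equation}

Now define the finite number $\Sigma\ge0$ by
\[
\Sigma^2=\sup_{\delta\ge M_0/L}\ \delta^{-2\alpha}\int_{I_\delta}\bigl(|A-1|^2+|R|^2\bigr).
\]
We have $\rho_\delta^{-2\alpha}\le C\sum_t t^{-2\alpha}\mathbf 1_{I_t}$, where $t$ runs over $\delta,2\delta,4\delta,\dots$. Lemma~\ref{lem:energy}, the Cauchy--Schwarz inequality on each $I_t$, and \eqref{eq:f} give $\Sigma^2\le C\eta^\beta\Sigma$. Hence $\Sigma\le C\eta^\beta$. Taking $\delta=M_0/L$ and using $B=PA-R$, we get
\[
\int_{I_{1/L}}\bigl(|A|^2+|B|^2\bigr)\le Cm^{2\beta}/L .
\]
Rotating $P$, $A$ and $R$ together preserves \eqref{eq:normal} and all the estimates above. So the same bound holds on every arc of length $2/L$.

Choose $\chi$ equal to $1$ on $[0,1]$. Then $A=S_\chi A$ and $B=S_\chi B$. By \eqref{eq:S} and the rapid decay of $\hat\chi$, both polynomials are bounded by $Cm^\beta$. Lemma~\ref{lem:quot} completes the proof.
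\end{proof}

\section{Plants that attain the bound}\label{sec:lower}

The plant will be close to $h+q^Lg$. Here $h$ is a slow first-order lag, and $g$ is a band-limited quadrature filter. The filter $g$ makes $A$, $R$ and $D$ as large as $n^\beta$ near $q=1$. At $q=1$ all values are real, and \eqref{eq:id1} reads
\begin{equation}\label{eq:key}
A(1)\,\bigl(2D(1)-A(1)\bigr)=s^2+R(1)^2 .
\end{equation}
We vary the lowest frequencies of $g$ so that $R(1)$ changes sign, while $h$ keeps the second factor large. When $R(1)=1$, the identity forces $A(1)$ to be small, and the error $R(1)/A(1)$ is large.

\subsection{An exactly solvable limit}

Let $0<2\delta<\eta\le1/200$ and $\Lambda=(\eta/\delta)^\beta$. Let $0<\epsilon\le\min\{1,\kappa/2\}$ and $K\ge1$ be constants to be fixed, and let $\tau\in[-1,1]$. Put
\[
r=\frac1{1+\delta},\qquad k=\sum_{j\ge1}r^jq^j=\frac q{1+\delta-q},\qquad h=\epsilon\delta k,\qquad g=i\gamma,
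\]
where $\gamma$ is the odd function of $\theta$ given by
\[
\gamma(\theta)=\begin{cases}
\tfrac12\tau\kappa\min\{K\theta/\delta,\ 1-\theta/\delta\},&0\le\theta\le\delta,\\
\kappa\,(1-\delta/\theta)\min\{1,\ 2-2\theta/\eta\},&\delta\le\theta\le\eta,\\
0,&\eta\le\theta\le\pi.
\end{cases}
\]
Both $g$ and $h$ have real Fourier coefficients. Also $\bar g=-g$ and $g(1)=0$. Since $|h|=\epsilon\delta/\rho_\delta$, we have
\begin{equation}\label{eq:gh}
|g|+|h|\le\kappa .
\end{equation}
The next lemma solves the equations that \eqref{eq:normal} imposes near the two ends of the coefficient range of $A$.

\begin{lemma}\label{lem:model}
One can fix $\epsilon$ and $K$, depending only on $\kappa$, so that the following holds whenever $\eta/\delta$ exceeds a constant. For each $\tau\in[-1,1]$ there are functions $A_1,A_2,R_1$ with real coefficients, where $A_1-1$ and $R_1$ have spectrum in $[1,\infty)$ and $A_2$ has spectrum in $(-\infty,0]$, such that:
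\begin{enumerate}
\item[(a)] They satisfy
\begin{align*}
\Pi_{>0}(A_1+\bar gR_1)&=0,\\
\Pi_{\le0}\bigl((1+|g|^2)A_2+\bar hR_1\bigr)&=0,\\
\Pi_{>0}(R_1-gA_1-hA_2)&=0.
\end{align*}
\item[(b)] $A_1(1)-A_2(1)\ge c\Lambda$. If $\tau=\pm1$, then $\tau R_1(1)\ge\Lambda$.
\item[(c)] The quantity $\norm F_\infty+\delta^{1/2}\norm{F'}_2$ is at most $C\Lambda$ for $F=A_1,A_2,R_1$, and at most $C$ for $F=g,h$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(Solution)} Define
\[
X=e^{-\Pi_{>0}\log(1-g)},\qquad Y=e^{-\Pi_{>0}\log(1+g)},\qquad \mu=e^{\int\log|1-g|}.
\]
The logarithms are Lipschitz. So $X$ and $Y$ are analytic in the disc, and continuous and zero-free on its closure. They are positive on $[0,1]$ and equal $1$ at the origin. Since $\overline{1-g}=1+g$,
\[
1-g=\frac\mu{X\bar Y},\qquad 1+g=\frac\mu{Y\bar X},\qquad 1+|g|^2=\frac{\mu^2}{|XY|^2}.
\]
We have $\mu\asymp1$. By the maximum principle, $|XY|\asymp1$ on the closed disc.

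Let a subscript $r$ denote the value at $q=r$. Put $\lambda=\epsilon\delta$ and $\varpi=X_rY_r/\mu$, and define the numbers
\[
b=\frac{X_r-Y_r}{2+2\lambda^2\varpi^3k_r(1+k_r)},\qquad
\nu_1=\frac{\lambda^2\varpi^2(1+k_r)\,b}\mu,\qquad
\nu_2=\frac{\lambda\varpi b}\mu .
\]
The solution is
\begin{equation}\label{eq:sol}
\begin{gathered}
A_1+R_1=X(1-\nu_1Y_rk),\qquad A_1-R_1=Y(1+\nu_1X_rk),\\
\bar A_2=-\nu_2XY(1+k).
\end{gathered}
\end{equation}
The spectra are as stated, and $2R_1(r)=X_r-Y_r-2\nu_1X_rY_rk_r=2b$.

For analytic $F$ with real coefficients, comparing coefficients shows that
\[
\Pi_{>0}(k\bar F)=F_rk,\qquad \Pi_{\ge0}\bigl((1+k)\bar F\bigr)=F_r(1+k).
\]
The first rule gives
\[
\Pi_{>0}\bigl((1\mp g)(A_1\pm R_1)\bigr)=\mp\mu\nu_1k,\qquad \Pi_{>0}(hA_2)=-\mu\nu_1k .
\]
The half sum and half difference of the first two identities yield the first and third equations of (a). The second rule, with $\Pi_{\ge0}\bar R_1=0$, gives
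\[
\Pi_{\ge0}\bigl((1+|g|^2)\bar A_2\bigr)=-\lambda b(1+k),\qquad \Pi_{\ge0}(h\bar R_1)=\lambda b(1+k).
\]
Their sum is the conjugate of the second equation.

\emph{(Values at $q=1$)} In this step, constants do not depend on $K$. They depend on $\epsilon$ only after it is fixed. Let $\phi=\arctan\gamma$, so that $\log(X/Y)=2i\,\Pi_{>0}\phi$. For $0\le x\le1$ this reads
\[
\log\frac{X(x)}{Y(x)}=\frac1\pi\int_0^\pi\phi(t)\,\frac{2x\sin t}{1-2x\cos t+x^2}\,dt .
\]
For $x=1$ the kernel is $2/t+O(1)$. For $x=r$ it is $O(1/\delta)$ on $[0,\delta]$ and $2/t+O(1+\delta/t^2)$ beyond. On $[\delta,\eta/2]$ we have $\phi(t)=\pi\beta+O(\delta/t)$. Since $XY\asymp1$ on $[0,1]$, it follows that
\[
X_r\asymp\Lambda,\quad Y_r\asymp\Lambda^{-1},\quad X(1)\asymp\Lambda J_\tau,\quad Y(1)\asymp(\Lambda J_\tau)^{-1},
\]
where
\[
J_\tau=\exp\Bigl(\frac1\pi\int_0^1\arctan\bigl(\tfrac12\tau\kappa\min\{Kt,1-t\}\bigr)\frac{dt}t\Bigr).
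\]
Note that $J_{-1}=1/J_1$, and that $J_1\to\infty$ as $K\to\infty$.

We have $k_r\asymp k(1)=1/\delta$. For large $\eta/\delta$ we therefore get $b\asymp\Lambda$, $\nu_1\asymp\epsilon^2\delta\Lambda$ and $\nu_2\asymp\epsilon\delta\Lambda$. Fix $\epsilon$ so small that $\nu_1Y_rk(1)\le1/2$. Then \eqref{eq:sol} gives three positive quantities:
\[
(A_1+R_1)(1)\asymp\Lambda J_\tau,\qquad (A_1-R_1)(1)\asymp\Lambda/J_\tau,\qquad -A_2(1)\asymp\Lambda .
\]
In particular $A_1(1)>0$, which proves the first claim of (b). Fixing $K$ large proves the second.

\emph{(Norms)} Now $|\gamma'(t)|\le C/(\delta+|t|)$ and $|k'/k|\le C/\rho_\delta$. This proves (c) for $g$ and $h$. It also shows that $X'/X$, $Y'/Y$ and $k'/k$ have $L^2$ norm at most $C\delta^{-1/2}$. It remains to bound each term of the expanded products in \eqref{eq:sol} by $C\Lambda$.

On the circle,
\[
\log\Bigl|\frac XY\Bigr|=\frac1{2\pi}\,\mathrm{p.v.}\!\int_{-\pi}^{\pi}\phi(t)\cot\frac{t-\theta}2\,dt .
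\]
Put $d=\delta+|\theta|$. The range $|t-\theta|\le d/2$ contributes $O(1)$, because $|\phi'|\le C/d$ there. So does the rest of $|t|\le2d$, where the kernel is $O(1/d)$. For $|t|>2d$ in the support of $\phi$, the kernel is $2/t+O(1+d/t^2)$. Hence $\log|X/Y|=2\beta\log(1+\eta/d)+O(1)$, and so
\[
|X|\asymp|Y|^{-1}\asymp(1+\eta/d)^\beta .
\]
Thus $|X|\le C\Lambda$, $|Y|\le C$ and $|\delta kY|\le C(\delta/d)(d/\eta)^\beta\le C/\Lambda$. We also have $|\delta k|\le1$, $|XY|\le C$, $\nu_1Y_r\le C\delta$, $\nu_1X_r\le C\delta\Lambda^2$ and $\nu_2\le C\delta\Lambda$. Together these bound every term by $C\Lambda$.
\end{proof}

\subsection{Finite depth}

Let $n\le L$ and take
\[
\eta=\frac n{200L},\qquad \delta=\frac ML,\qquad\text{so that}\qquad \Lambda=\Bigl(\frac n{200M}\Bigr)^\beta ,
\]
where $M\ge1$ is a constant to be fixed. Choose a real, even $\chi\in C_c^\infty(-\frac14,\frac14)$ with $\chi(0)=1$ and $\hat\chi\ge0$, such as the normalized autocorrelation of a bump function. Write $F^\flat=S_\chi F$, and define
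\[
G=h^\flat+q^Lg^\flat .
\]
This is a real polynomial of degree less than $2L$, with $G(0)=0$. By \eqref{eq:S}, $S_\chi$ is an average of rotations. So \eqref{eq:gh} gives $\norm G_\infty\le\kappa$.

\begin{proposition}\label{prop:fir}
There are $M$ and $n_0$, depending only on $\kappa$, with the following property. If $n_0\le n\le L$, then for some $\tau\in[-1,1]$ the solution of \eqref{eq:normal} for the plant $G$ satisfies
\[
R(1)=1,\qquad 0<A(1)\le Cn^{-\beta}.
\]
\end{proposition}

\begin{proof}
Constants do not depend on $M$ until it is fixed. From the bound $|1-\chi(j/L)|\le C\min\{1,|j|/L\}$ we get
\begin{equation}\label{eq:smooth}
\norm{F-F^\flat}_2\le CL^{-1}\norm{F'}_2,\qquad \norm{F-F^\flat}_\infty\le CL^{-1/2}\norm{F'}_2 .
\end{equation}
Consider the admissible pair
\[
A^\circ=A_1^\flat+q^LA_2^\flat,\qquad R^\circ=q^LR_1^\flat+q^{2L}g^\flat A_2^\flat .
\]
Direct multiplication gives
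\begin{align*}
A^\circ+\bar GR^\circ&=\bigl\{A_1^\flat+\bar g^\flat R_1^\flat\bigr\}+q^L\bigl\{(1+|g^\flat|^2)A_2^\flat+\bar h^\flat R_1^\flat\bigr\}+q^{2L}\bar h^\flat g^\flat A_2^\flat,\\
R^\circ-GA^\circ&=q^L\bigl\{R_1^\flat-g^\flat A_1^\flat-h^\flat A_2^\flat\bigr\}-h^\flat A_1^\flat .
\end{align*}
A product of at most three smoothed functions has spectrum in $(-\frac34L,\frac34L)$. So $T_G(A^\circ,R^\circ)$ consists of the three braces, projected by $\Pi_{>0}$, $\Pi_{\le0}$ and $\Pi_{>0}$ respectively. Without the smoothing, these projections vanish by Lemma~\ref{lem:model}(a). By Lemma~\ref{lem:model}(c) and \eqref{eq:smooth}, the smoothing changes each brace by at most $C\Lambda(ML)^{-1/2}$ in $L^2$.

Now apply Lemma~\ref{lem:basic}(a), and recall that $\bar D=\Pi_{\le0}(A+\bar GR)$. We obtain
\[
\norm{A-A^\circ}_2+\norm{R-R^\circ}_2+\norm{\bar D-A_1^\flat-\bar g^\flat R_1^\flat}_2\le C\Lambda(ML)^{-1/2}.
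\]
Each of these differences has $O(L)$ nonzero coefficients, so its value at $q=1$ is $O(\Lambda M^{-1/2})$. Use \eqref{eq:smooth} again, together with $g(1)=0$. Uniformly in $\tau$,
\[
\bigl(A,R,D\bigr)(1)=\bigl(A_1+A_2,\ R_1,\ A_1\bigr)(1)+O(\Lambda M^{-1/2}).
\]

Fix $M$ large. Then fix $n_0$ so large that Lemma~\ref{lem:model} applies and $\Lambda\ge2$. By Lemma~\ref{lem:model}(b), we have $2D(1)-A(1)\ge c\Lambda$ for all $\tau$, and $\tau R(1)\ge\Lambda/2\ge1$ for $\tau=\pm1$. The coefficients of $G$ are affine in $\tau$, so $R(1)$ is continuous in $\tau$. Choose $\tau$ with $R(1)=1$. Then \eqref{eq:key} gives $0<A(1)\le(2+\kappa^2)/(c\Lambda)$.
\end{proof}

\subsection{Reduction to order $n$}

The order of $G$ may exceed $L$. However, $G$ is concentrated on a band of width $O(n/L)$, and $n$ states reproduce it accurately. The next lemma is proved in \ref{app:order}.

\begin{lemma}\label{lem:order}
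For $G$ as in Proposition~\ref{prop:fir}, there is $P\in\mathcal P(n,\kappa)$, with all its poles at $z=1-\eta$, such that
\[
\norm{P-G}_\infty\le C/n,\qquad \norm{P-G}_2\le C(nL)^{-1/2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Since $\mathcal P(m,\kappa)\subset\mathcal P(n,\kappa)$, we may assume $n\le L$. Suppose first that $n\ge n_0$. Let $A,B,R$ belong to $G$, and let $A_P,B_P,R_P$ belong to the plant of Lemma~\ref{lem:order}. By Lemma~\ref{lem:basic}(a),
\[
\norm{(A-1,R)}\le\norm G_2\le\norm g_2+\norm h_2\le C(n/L)^{1/2}.
\]
Therefore
\[
\norm{T_P(A,R)}\le\norm{(P-G)A}_2+\norm{(P-G)R}_2\le C(nL)^{-1/2}.
\]
By Lemma~\ref{lem:basic}(a) again, $A_P-A$ and $R_P-R$ are $O((nL)^{-1/2})$ in $L^2$. The same then holds for
\[
B_P-B=P(A_P-A)+(P-G)A-(R_P-R).
\]
The polynomials $A_P-A$ and $B_P-B$ have degree at most $L$, so their values at $q=1$ are $O(n^{-1/2})$. Now $B(1)=G(1)A(1)-1$ and $\beta<1/2$. Hence
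\[
0<A_P(1)\le Cn^{-\beta},\qquad B_P(1)=-1+O(n^{-\beta}).
\]
After increasing $n_0$, this gives $|P(1)-\hat P_L(1)|\ge cn^\beta$.

For $n<n_0$, take $P=\kappa(1-x)q/(1-xq)$ and let $x\uparrow1$ with $L$ fixed. Then $\norm P_2\to0$, so $A\to1$ and $B\to0$, while $P(1)=\kappa$. The static error tends to $\kappa$, which suffices after decreasing $c$.
\end{proof}

\section{A second-order example}

Theorem~\ref{thm:main} fixes the noise level and varies the order. A large error also occurs at order two when the noise is small. In this section the input has variance one and the noise has variance $\sigma^2$, so the limiting cost is $\sigma^2\norm A_2^2+\norm R_2^2$.

\begin{proposition}
Let $L=2$, $0<d\le1/2$, $\sigma=d^{3/2}$, and
\[
P=q\,\frac{d^2+d^{3/2}(1-q)}{(1-(1-d)q)^2}.
\]
Then $\norm P_\infty=P(1)=1$, while $\hat P_2(1)\sim\frac4{17}\,\sigma^{-1/3}$ as $\sigma\to0$.
\end{proposition}

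\begin{proof}
With $x=|1-q|^2$ we have
\[
|P|^2=\frac{d^4+(d^3+d^{7/2})x}{(d^2+(1-d)x)^2}\le1.
\]
The impulse response is $p_j=d^2j(1-d)^{j-1}+d^{3/2}(1-jd)(1-d)^{j-2}$ for $j\ge1$. In particular $p_1\sim p_2\sim d^{3/2}$. Put $e_j=p_j-p_{j-1}$, and let all sums run over $j\ge3$. Comparison with integrals gives
\[
\sum p_{j-1}^2\sim\frac d4,\qquad \sum e_j^2\sim\sum e_{j-1}^2\sim\sum e_je_{j-1}\sim\frac{d^3}4 .
\]
Summation by parts gives
\begin{align*}
\sum e_jp_{j-1}&=-\tfrac12p_2^2-\tfrac12\sum e_j^2\sim-\tfrac58d^3,\\
\sum e_{j-1}p_{j-1}&=-\tfrac12p_1^2+\tfrac12\sum e_{j-1}^2\sim-\tfrac38d^3 .
\end{align*}
Write $A=(1-q)(1+bq)+aq$, so that $A(1)=a$. The cost is
\[
d^3\bigl(1+(a+b-1)^2+b^2\bigr)+\sum(e_j+be_{j-1}+ap_{j-1})^2 .
\]
Up to a factor $1+o(1)$ in each coefficient, its normal equations are
\[
\tfrac94b+\tfrac58a=\tfrac34,\qquad \tfrac58b+\frac a{4d^2}=\tfrac{13}8 .
\]
Thus $b\to1/3$ and $a\sim17d^2/3$. Finally, $B(1)=p_2+(a+b)p_1\sim\frac43d^{3/2}$, so $B(1)/A(1)\sim\frac4{17}d^{-1/2}$.
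\end{proof}

\section{Discussion and conclusions}

\subsection{Scope of the bounds}

The plant in Theorem~\ref{thm:main}(b) depends on $L$, and it must. For a fixed plant, $\Pi_{>L}P$ decays exponentially, so Lemma~\ref{lem:basic}(a) gives $\norm{P-\hat P_L}_\infty\to0$ as $L\to\infty$. This agrees with the benefit of depth reported in \cite{deep}. The theorem says that no depth chosen from $n$ and $\kappa$ alone improves the order of the guarantee. We have not tried to optimize the constants.

The lower bound concerns the minimum-norm Hankel model, not every use of the data. The zero model has error at most $\kappa$. Regression on past inputs alone converges to $\Pi_{\le L}P$, whose error is $O(\log(L+1))$ by the classical bound on Lebesgue constants. For $L=n$ large, the Hankel model is thus worse in the worst case than either. We do not treat colored probing signals, regularized solutions or multivariable plants.

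\subsection{Conclusion}

Under white probing and white output noise, the pole bound for noisy Hankel models cannot be strengthened to a gain bound that is independent of the plant order. The freedom to use any stable $Q$, which holds with exact data, is replaced in the worst case by a ball of radius comparable to $n^{-\arctan(\kappa)/\pi}$. For long records, every fixed stable linear parameter in that ball is stabilizing. Neither more data nor more depth enlarges the ball by more than a factor depending on $\kappa$.

\appendix

\section{The weighted estimate}\label{app:energy}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Let $\delta\ge1/L$ and $a=A-1$. Put
\[
\psi=\psi_1+i\psi_2=(1+\delta-q)^{-2\alpha},\qquad w=\rho_\delta^{-2\alpha-1},\qquad E=\int w\,(|a|^2+|R|^2),
\]
with $\psi_1$ and $\psi_2$ real. The function $\psi$ is analytic on the closed disc, and $|\psi'|\le w$.

\emph{(Sector bound)} Since $\re(1+\delta-q)\ge\delta$, we have $|\arg\psi|\le\pi\alpha-2\alpha\delta/\rho_\delta$. As $\kappa=\cot\pi\alpha$, it follows that
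\begin{equation}\label{eq:sector}
\psi_1-\kappa|\psi_2|=|\psi|\,\frac{\sin(\pi\alpha-|\arg\psi|)}{\sin\pi\alpha}\ge c\,\delta w .
\end{equation}

\emph{(Commutators)} Over a distance $|\xi|/L$, the weight $w$ changes by a factor of at most $(1+|\xi|)^2$. Let $\varphi$ be Lipschitz with $|\varphi'|\le w$ almost everywhere. Its values at $\theta$ and $\theta+\xi/L$ then differ by at most
\[
L^{-1}(1+|\xi|)^3\sqrt{w(\theta)\,w(\theta+\xi/L)}.
\]
By \eqref{eq:S} and Minkowski's inequality, each fixed $\chi\in C_c^\infty(\mathbb R)$ satisfies
\begin{equation}\label{eq:comm}
\begin{aligned}
\norm{w^{1/2}S_\chi F}_2&\le C\norm{w^{1/2}F}_2,\\
\norm{w^{-1/2}(S_\chi\varphi-\varphi S_\chi)F}_2&\le CL^{-1}\norm{w^{1/2}F}_2 .
\end{aligned}
\end{equation}
We use this with $\varphi=\psi,\bar\psi,\psi_1$ and $|\psi_2|$.

Fix real $\chi_1,\chi_2\in C_c^\infty(\mathbb R)$ with $\chi_1^2+\chi_2^2=1$ on $[0,1]$, $\chi_1=0$ on $[1,\infty)$, and $\chi_2=0$ on $(-\infty,0]$. The operators $S_j=S_{\chi_j}$ are self-adjoint. If $\spec F\subset[1,L]$, then $S_1^2F+S_2^2F=F$, and \eqref{eq:comm} gives
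\begin{equation}\label{eq:loc}
\int\varphi\,\bigl(|S_1F|^2+|S_2F|^2\bigr)=\int\varphi|F|^2+O\Bigl(\frac1L\int w|F|^2\Bigr).
\end{equation}

\emph{(Test functions)} Put
\[
\tilde a=S_1(\psi S_1a)+S_2(\bar\psi S_2a).
\]
Multiplication by $\psi$ moves coefficients only upwards, and multiplication by $\bar\psi$ only downwards. Hence $\spec\tilde a\subset[1,L]$ and $\spec(\psi R)\subset(L,\infty)$. Testing \eqref{eq:normal} against $(\tilde a,\psi R)$ gives
\begin{equation}\label{eq:test}
\ip a{\tilde a}+\ip R{\psi R}+\ip{\bar PR}{\tilde a}-\ip{Pa}{\psi R}=\ip f{\psi R}.
\end{equation}
By \eqref{eq:loc}, the first two terms have real part $\int\psi_1(|a|^2+|R|^2)+O(E/L)$.

By \eqref{eq:comm}, at a cost of $O(E/L)$ we may replace $\tilde a$ in the third term by
\[
\psi S_1^2a+\bar\psi S_2^2a=\bar\psi a+2i\psi_2S_1^2a .
\]
The numbers $\ip{\bar PR}{\bar\psi a}$ and $\ip{Pa}{\psi R}$ are complex conjugates, so their real parts cancel in \eqref{eq:test}. What remains is at most
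\[
2\kappa\int|\psi_2|\,|R|\,|S_1^2a|\le\kappa\int|\psi_2|\bigl(|R|^2+|S_1^2a|^2\bigr)
\]
in modulus. Apply \eqref{eq:loc} with $\varphi=|\psi_2|$, first to $F=S_1a$ and then to $F=a$. This gives $\int|\psi_2||S_1^2a|^2\le\int|\psi_2||a|^2+CE/L$.

Taking real parts in \eqref{eq:test} and using \eqref{eq:sector}, we conclude that
\[
c\,\delta E\le\int(\psi_1-\kappa|\psi_2|)\bigl(|a|^2+|R|^2\bigr)\le\frac CL\,E+\int\rho_\delta^{-2\alpha}|f||R| .
\]
If $\delta\ge M_0/L$ with $M_0$ large, the term $CE/L$ is absorbed on the left. Finally, $\delta w\ge c\,\delta^{-2\alpha}$ on $I_\delta$.
\end{proof}

\section{The order reduction}\label{app:order}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
The constant $M$ is now fixed, so $\delta\asymp1/L$. Put $\varrho=1-\eta$, and note that $|1-\varrho q|\asymp\eta+|\theta|$. Let
\[
F=(1-\varrho q)\,G/q ,
\]
a real polynomial of degree at most $2L$.

\emph{(Size of $F$)} By \eqref{eq:S} and the rapid decay of $\hat\chi$, we have $|h^\flat|\le C\delta/\rho_\delta$ everywhere, and $|g^\flat|\le C(L|\theta|)^{-2}$ for $|\theta|\ge2\eta$. Hence
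\begin{equation}\label{eq:out}
|F|\le C/L\qquad\text{for }|\theta|\ge2\eta .
\end{equation}
The function $(1-\varrho q)g^\flat$ has $O(L)$ nonzero coefficients and $L^2$ norm $O(\eta^{3/2})$. The coefficients of $h^\flat$ are $\epsilon\delta r^j\chi(j/L)$ for $j\ge1$. They have absolute sum $O(1)$ and total variation $O(\delta)$. Since $1-\varrho q=(1-q)+\eta q$, we get
\begin{equation}\label{eq:l1}
\sum_l|F[l]|\le C\bigl(L^{1/2}\eta^{3/2}+\delta+\eta\bigr)\le Cn^{3/2}/L .
\end{equation}

\emph{(Laguerre expansion)} Introduce the variable
\[
\zeta=e^{i\vartheta}=\frac{q-\varrho}{1-\varrho q},
\]
and let $\Theta(t)$ be the value of $\vartheta$ at $\theta=\eta t$. Then
\[
\frac{d\Theta}{dt}=\frac{1+\varrho}{1+2\varrho\,(1-\cos\eta t)/\eta^2}.
\]
On $|t|\le3$ this is at least $1/10$, and it and its derivatives are bounded uniformly in $\eta$.

Fix $\chi_0\in C_c^\infty(-3,3)$ equal to $1$ on $[-2,2]$, and put $F_0=\chi_0(\theta/\eta)F$. By \eqref{eq:out}, $\norm{F-F_0}_\infty\le C/L$. The coefficient of $\zeta^j$ in $F_0$ is
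\[
c_j=\sum_{l=0}^{2L}\frac{F[l]}{2\pi}\int_{-3}^3\chi_0(t)\,\frac{d\Theta}{dt}\,e^{-ij(\Theta(t)-l\eta t/j)}\,dt,\qquad j\ne0 .
\]
For $|j|\ge n/4$ we have $|l\eta/j|\le1/25$, so the phase $\Theta(t)-l\eta t/j$ has derivative at least $3/50$. Three integrations by parts and \eqref{eq:l1} give $|c_j|\le Cn^{3/2}L^{-1}|j|^{-3}$. Hence $\sum_{|j|\ge n/4}|c_j|\le C/L$.

Let $W$ be the de la Vall\'ee Poussin mean in the variable $\vartheta$ that preserves $\zeta^j$ for $|j|\le\lfloor n/2\rfloor$ and annihilates $\zeta^j$ for $|j|\ge2\lfloor n/2\rfloor$. Its multipliers lie in $[0,1]$, and its norm on $L^\infty$ is at most $3$. Therefore
\[
\norm{F-WF}_\infty\le4\norm{F-F_0}_\infty+\sum_{|j|\ge n/4}|c_j|\le C/L .
\]

\emph{(The plant)} As a function of $\zeta$, $F$ is analytic on the closed disc and has real coefficients. So $WF$ is a real polynomial in $\zeta$ of degree at most $n-1$. Put
\[
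P_0=\frac{q\,WF}{1-\varrho q}.
\]
This is a real polynomial in $q$ of degree at most $n$, vanishing at $q=0$, divided by $(1-\varrho q)^n$. Moreover $|P_0-G|\le C/(n+L|\theta|)$, so $P_0$ satisfies both estimates of the lemma.

In particular $\norm{P_0}_\infty\le\kappa(1+C_1/n)$ for some constant $C_1$. Take $P=P_0/(1+C_1/n)$, which lies in $\mathcal P(n,\kappa)$. Since $\norm{P_0}_2\le C(n/L)^{1/2}$, this rescaling preserves both estimates.
\end{proof}

\end{document}
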